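\documentclass[oneside,reqno,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Eb}{\bar{\mathcal{E}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title[Thresholds for distributed Dykstra splitting]{Thresholds for dual growth
and joint steps in the distributed Dykstra's algorithm}
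\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pang's distributed Dykstra's algorithm solves a feasible problem if its dual
variables are $O(\sqrt n)$ after $n$ cycles. This holds if $O(\sqrt n)$ steps
update several vertices jointly and only finitely many involve two constrained
vertices. We study how far the two square roots can be raised. Let
$d=(N-1)(m-r)$, where $N$ vertices are constrained and the feasible set has
dimension $r$ in $\R^m$. For $d\ge2$, both can be replaced by
$\sqrt n(\log n)^{1/2+2/d}$. If the unconstrained proximable functions have
$\nu$-H\"older gradients, the bound on joint steps can be raised to
$n^{(1+\nu)/2}(\log n)^{\nu+(1+\nu)(1/2+2/d)}$. For every $d\ge2$ and $\nu<1$,
any larger power of the logarithm admits an example with $N=2$, on a path with
three vertices, in which the algorithm converges to a wrong point.
\end{abstract}

\maketitle
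\tableofcontents

\section{Introduction}

Let $\mathcal G=(\V,\mathcal E)$ be a connected graph, and let each vertex $i$
hold a point $\bar x_i\in\R^m$ and a closed convex function
$f_i:\R^m\to\R\cup\{\infty\}$. The distributed Dykstra's algorithm of Pang
\cite{Pan18a,Pan18b} applies block coordinate ascent to the dual of
\begin{equation}\label{eq:primal}
\min_{x\in\R^m}\ \sum_{i\in\V}\Big[f_i(x)+\tfrac12\|x-\bar x_i\|^2\Big].
\end{equation}
Its convergence theorem needs no constraint qualification, and asks instead that
the dual variables grow slowly. This paper is about how slowly they must grow,
and about the restriction this puts on the choice of blocks.

\subsection{Dykstra's algorithm without a constraint qualification}

Dykstra's algorithm \cite{Dyk83} projects a point onto an intersection of closed
convex sets. Boyle and Dykstra \cite{BD86} proved convergence whenever the
intersection is nonempty. The dual interpretation is due to \cite{Han88,GM89},
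and noncyclic orders were treated in \cite{HD97}.

Pang extended this proof to sums of functions and to blocks that contain several
functions, first in \cite{Pan17} and then on graphs in \cite{Pan18a,Pan18b}. The
last paper also allows subgradient steps and the communication of single
coordinates. Call a vertex \emph{constrained} if its function is not required to
be finite everywhere. The convergence result \cite[Theorem 3.19]{Pan18b} assumes:
\begin{enumerate}
\item[(A)] The dual variables after $n$ cycles are $O(\sqrt n)$.
\end{enumerate}
By \cite[Proposition 3.20]{Pan18b}, (A) follows from two conditions on the blocks:
\begin{enumerate}
\item[(B1)] Only finitely many blocks contain two or more constrained vertices.
\item[(B2)] In the first $n$ cycles, $O(\sqrt n)$ blocks contain two or more vertices.
\end{enumerate}
Conditions of this form already appear in \cite[Assumption 2.9 and
Proposition 2.11]{Pan17}. Condition (B2) is curious. A larger block gives at
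least as much dual ascent, and yet (B2) makes such blocks rare. The rates in
\cite{Pan18c} for nonsmooth problems assume bounded dual iterates, and those in
\cite{WP24} use a constraint qualification. We know of no earlier weakening of
(A) or (B2) in the general setting, and of no earlier example of failure under (B1).

\subsection{Stationary sequences and counterexamples}

An unbounded sequence along which the gradient of a convex function tends to
zero need not be minimizing; see \cite{AC89,Tod89}. This is the phenomenon that
(A) rules out, and our estimate in Section \ref{sec:one} is a quantitative
version of it. Bolte and Pauwels \cite{BP22} obtained counterexamples for several
methods, including block coordinate descent, by prescribing a trajectory and
interpolating a convex function. We follow the same general plan, using the
extension theorem of \cite{ALM18}. In their coordinate descent example the
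iterates are bounded and fail to converge. In ours the dual values fail to
approach the optimum.

\subsection{Main contribution of this paper}

Suppose \eqref{eq:primal} is feasible. Let $N$ be the number of constrained
vertices, and let $r$ be the dimension of the feasible set $\bigcap_i\dom f_i$. Put
\begin{equation}\label{eq:d}
d:=\max\{N-1,0\}\,(m-r),
\end{equation}
and for $d\ge2$ and $\nu\in[0,1]$, put
\[
\gamma_d:=\frac12+\frac2d,\qquad \gamma_{d,\nu}:=\nu+(1+\nu)\gamma_d .
\]
Under the standing conditions of Assumption \ref{assu} (chiefly, each cycle
visits all vertices and connects the graph), we prove the following for $d\ge2$.
\begin{enumerate}
\item In (A), $\sqrt n$ can be replaced by $\sqrt n(\log n)^{\gamma_d}$
(Theorem \ref{thm:growth}).
\item Under (B1), the same replacement can be made in (B2). If the unconstrained
proximable functions have $\nu$-H\"older gradients, one can use
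$n^{(1+\nu)/2}(\log n)^{\gamma_{d,\nu}}$ instead (Theorem \ref{thm:budget}).
\item For every $d\ge2$ and $\nu\in[0,1)$, neither $\gamma_d$ nor
$\gamma_{d,\nu}$ can be increased (Theorem \ref{thm:example}).
\end{enumerate}
The examples in (3) have three vertices, with $N=2$, $r=1$ and $m=d+1$. No block
contains both constrained vertices, the dual variables start at zero, every
subproblem has a unique solution, and the dual optimum is attained. The primal
iterates nevertheless converge to a feasible point that is not the minimizer.

So for two constrained vertices with closed domains in $\R^m$, $m\ge3$, the
exact threshold for primal convergence on this logarithmic scale, in both (A)
and (B2), is
\[
\sqrt n\,(\log n)^{\frac12+\frac2{m-1}}
\]
(Corollary \ref{cor:exact}). The Cauchy--Schwarz argument of \cite{BD86} can be
pushed as far as the power $\frac12$. The additional $2/d$ comes from convex
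geometry in finite dimensions. For fixed $m$ and $N\ge3$, we do not claim that
our sufficient condition is exact.

\subsection{Other contributions of this paper}

If $d\le1$, none of (A), (B1) and (B2) is needed. If (B1) holds and the
unconstrained proximable functions have Lipschitz gradients, then (B2) can be
dropped, whereas this is false for every H\"older exponent below one. Our
convergence results cover the subgradient steps, partial communication and
time-varying graphs of \cite{Pan18b}. They do not require the subgradient steps
to be synchronized as in \cite[Assumption 3.11]{Pan18b}.

\subsection{Notation}

Bold letters denote elements of $[\R^m]^{|\V|}$, and $x_i\in\R^m$ is the
component of $\bx$ at vertex $i$. The diagonal is
$D=\{\bx:x_i=x_j\text{ for all }i,j\}$, so that $D^\perp=\{\bv:\sum_iv_i=0\}$. We
write $\Pi_C$ for the projection onto a closed convex set $C$, and $\delta_C$ for
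its indicator function. A statement holds for \emph{almost all} $k$ if the number
of exceptions in $(K,2K]$ is $o(K)$ as $K\to\infty$.

\section{\label{sec:one}The estimate for one function}

We first isolate the geometric part of the convergence proof, which already has
content for a single convex function (Remark \ref{rem:descent}). The next lemma
uses the fact that a cap of depth $\epsilon$ on a rounded convex body has width
of order $\sqrt\epsilon$. This idea is familiar from polytope approximation
\cite{Dud74,BI75}.

\begin{lem}\label{lem:count}
(Counting separated points) For each $d\ge2$ there is a constant $c_d$ with the
following property. If $u_1,\dots,u_M$ and $q_1,\dots,q_M$ lie in the unit ball
of $\R^d$ and satisfy
\[
\ip{u_k}{q_k}\ge\epsilon>0\ \text{ for all }k,\qquad
\ip{u_k}{q_j}\le\tfrac12\ip{u_k}{q_k}\ \text{ for all }j>k,
\]
then $M\le c_d\,\epsilon^{-d/2}$.
\end{lem}

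\begin{proof}
Rescaling $u_k$ to unit length preserves the hypotheses, so let $\|u_k\|=1$. For
$1\le k\le M+1$, define $K_k=\conv(\{0\}\cup\{q_j:j\ge k\})$ and
\[
\Psi_k=\int_{\|x\|\le4}\dist(x,K_k)\,\|x\|^{-d}\,dx .
\]
The integrand is nondecreasing in $k$ and is at most the integrable function
$\|x\|^{1-d}$. It therefore suffices to show that
$\Psi_{k+1}-\Psi_k\ge c\,\epsilon^{d/2}$. Here and below, $c$ stands for positive
constants depending only on $d$.

Write $u=u_k$, $q=q_k$, $\rho=\|q\|$, $a=\ip uq$ and $b=\|q-au\|$. Then
$\epsilon\le a\le\rho\le1$. Let $\Omega$ be the set of points
\[
x=tq+su+\xi,\qquad t\in[\tfrac34,1],\quad s\in[\rho,2\rho],\quad
\xi\perp u,\quad\|\xi\|\le\tfrac12\sqrt{a\rho}.
\]
They satisfy $\|x\|\le4\rho$. Since $tq\in K_k$, and $\ip u\cdot\le a/2$ on $K_{k+1}$,
\[
\dist(x,K_k)\le\sqrt{s^2+\|\xi\|^2}\le s+\frac a8,\qquad
\dist(x,K_{k+1})\ge\ip ux-\frac a2\ge s+\frac a4 .
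\]
The projection of $\Omega$ onto $u^\perp$ is the
$\frac12\sqrt{a\rho}$-neighborhood of a segment of length $b/4$, and each fiber
contains a segment of length $\rho$. As $b+\sqrt{a\rho}\ge b+a\ge\rho$, the
volume of $\Omega$ is at least $c\,\rho^2(a\rho)^{(d-2)/2}$. Hence
\[
\Psi_{k+1}-\Psi_k\ge c\,a\,\rho^{2-d}(a\rho)^{(d-2)/2}
=c\,a\,(a/\rho)^{(d-2)/2}\ge c\,\epsilon^{d/2}.\qedhere
\]
\end{proof}

\begin{prop}\label{prop:seq}
(Speed of escape) Let $g_n,p_n\in\R^d$ with $\sum_n\|g_n\|^2<\infty$. Suppose
that $d\le1$, or that $d\ge2$ and for some $A>0$,
\begin{equation}\label{eq:slow}
\max_{n\le16^k}\|p_n\|\le A\,4^kk^{\gamma_d}\quad\text{for almost all }k.
\end{equation}
Then there is no $\delta>0$ such that, for all large $n$,
\begin{equation}\label{eq:bad}
\ip{g_n}{p_n}\ge\delta\quad\text{and}\quad
\ip{g_n}{p_j}\le2\ip{g_n}{p_n}\ \text{ for all }j>n.
\end{equation}
\end{prop}

\begin{proof}
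Suppose \eqref{eq:bad} holds. Then $\|p_n\|\to\infty$, so $d\ge1$. If $d=1$,
infinitely many $p_n$ have the same sign, and the second inequality in
\eqref{eq:bad} shows that these are bounded, a contradiction.

Let $d\ge2$. Choose $n_k\in(16^{k-1},16^k]$ to minimize $\|g_n\|$ over that
range, and put $\tau_k=4^k\|g_{n_k}\|$. Then $\sum_k\tau_k^2<\infty$. Fix
$\eta>0$. The number of $k\in(K,2K]$ with $\tau_k>\eta K^{-1/2}$ is at most
$K\eta^{-2}\sum_{k>K}\tau_k^2=o(K)$. So for large $K$, at least $K/2$ indices
$k\in(K,2K]$ satisfy both $\tau_k\le\eta K^{-1/2}$ and the inequality in
\eqref{eq:slow}. For these indices, the vectors
\[
u_k=\frac{4^kg_{n_k}}{\eta K^{-1/2}},\qquad
q_k=\frac{4^{-k}p_{n_k}}{3AK^{\gamma_d}}
\]
lie in the unit ball, because $2^{\gamma_d}\le3$. By \eqref{eq:bad},
\[
\ip{u_k}{q_k}\ge\frac{\delta}{3A\eta K^{2/d}},\qquad
\ip{u_k}{q_j}\le2\cdot4^{k-j}\ip{u_k}{q_k}\le\tfrac12\ip{u_k}{q_k}\quad(j>k).
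\]
Lemma \ref{lem:count} gives $K/2\le c_d(3A\eta/\delta)^{d/2}K$, which is false
for small $\eta$.
\end{proof}

\begin{rem}\label{rem:descent}
(Descent sequences) Let $\phi$ be convex on $\R^d$, $d\ge2$. Suppose that
$\phi(p_n)$ is nonincreasing, that some subgradients $g_n\in\partial\phi(p_n)$
are square summable, and that $\|p_n\|=O(\sqrt n(\log n)^{\gamma_d})$. Then
$\phi(p_n)\to\inf\phi$. Otherwise we could move the origin so that
$\phi(0)\le\phi(p_n)-\delta$ for all $n$, and the subgradient inequality would
give \eqref{eq:bad}.
\end{rem}

\section{\label{sec:conv}Convergence of the distributed Dykstra's algorithm}

As in \cite{Pan18b}, the vertices are partitioned into four classes.
\begin{itemize}
\item $\V_1$ and $\V_2$ hold general closed convex functions and indicator
functions respectively, used through proximal steps. These are the constrained
vertices, so $N=|\V_1\cup\V_2|$.
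\item $\V_3$ holds real-valued functions used through proximal steps.
\item $\V_4$ holds real-valued functions used through values and subgradients.
\end{itemize}

\subsection{Algorithm description and preliminaries}

Let $\Eb=\mathcal E\times\{1,\dots,m\}$. For $\alpha=((i,j),l)\in\Eb$, let
$H_\alpha$ be the hyperplane on which $x_i$ and $x_j$ have the same $l$-th
coordinate. A subset of $\Eb$ \emph{connects} $\V$ if its hyperplanes intersect
in $D$.

A state consists of $\bv\in D^\perp$, $\bz\in[\R^m]^{|\V|}$ and models $h_i$. For
$i\notin\V_4$ we have $h_i=f_i$. For $i\in\V_4$, $h_i$ is an affine minorant of
$f_i$ with gradient $z_i$. The primal estimate and the dual value of a state are
\begin{equation}\label{eq:state}
\bx=\bar\bx-\bv-\bz,\qquad
F=\tfrac12\|\bar\bx\|^2-\tfrac12\|\bx\|^2-\sum_{i\in\V}h_i^*(z_i).
\end{equation}

\begin{alg}\label{alg}
(Distributed Dykstra's algorithm \cite{Pan18b}) Fix $\bar w\ge1$. For each cycle
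$n=1,2,\dots$ and each $w=1,\dots,\bar w$, choose a block
$S=S_{n,w}\subset\V\cup\Eb$ and do the following.
\begin{enumerate}
\item[(a)] If $S\not\subset\V_4$, maximize $F$ over the $z_i$ with
$i\in S\cap\V$ and over increments of $\bv$ in
$\sum_{\alpha\in S\cap\Eb}H_\alpha^\perp$.
\item[(b)] If $S\subset\V_4$, then for each $i\in S$ take a linearization
$\tilde f_i$ of $f_i$ at $x_i$, and set
\[
x_i^+=\arg\min_x\Big[\max\{h_i,\tilde f_i\}(x)+\tfrac12\|x-x_i-z_i\|^2\Big],
\qquad z_i^+=x_i+z_i-x_i^+ .
\]
The new model $h_i^+$ is the affine function with gradient $z_i^+$ that agrees
with $\max\{h_i,\tilde f_i\}$ at $x_i^+$.
\end{enumerate}
\end{alg}

This is \cite[Algorithms 3.5 and 3.10]{Pan18b}, written in terms of the sum $\bv$
of the edge multipliers, which is called $\bv_H$ there. The value of $h_i^+$ at
$x_i^+$ is taken as in line 7 of \cite[Algorithm 2.1]{Pan18b}. A step of type (a)
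never changes $z_i$ for $i\in\V_4$, since $h_i^*$ is finite at only one point.

A superscript $n,w$ refers to the state after step $w$ of cycle $n$, a
superscript $n$ to the end of cycle $n$, and a superscript $0$ to the initial state.

\begin{assumption}\label{assu}
(Standing conditions) Problem \eqref{eq:primal} is feasible, $F^0$ is finite, and
the maxima in (a) are attained. In every cycle, each vertex lies in some block,
each vertex of $\V_4$ lies in some block contained in $\V_4$, and the elements of
$\Eb$ that are used connect $\V$.
\end{assumption}

Let $x^*$ solve \eqref{eq:primal}, let $\bx^*=(x^*,\dots,x^*)$, and define
\[
\Phi(\by)=\sum_{i\in\V}f_i(y_i)+\tfrac12\|\by-\bar\bx\|^2,\qquad\Phi^*=\Phi(\bx^*).
\]
Let $\Lambda_n$ be the sum of the lengths of the $\bar w$ moves of $\bx$ in cycle
$n$. The next estimates follow the lines of \cite{GM89,Pan18b}, so their proofs
are left to the appendix.

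\begin{lem}\label{lem:basic}
(Basic estimates) Suppose Assumption \ref{assu} holds.
\begin{enumerate}
\item For every state and every $\by\in\dom\Phi$,
\begin{equation}\label{eq:gap}
\Phi(\by)+\ip\bv\by-F=\tfrac12\|\by-\bx\|^2
+\sum_{i\in\V}\big[f_i(y_i)+h_i^*(z_i)-\ip{z_i}{y_i}\big],
\end{equation}
and each bracket is nonnegative. In particular,
$\Phi^*-F\ge\frac12\|\bx-\bx^*\|^2$.
\item For a step with block $S$, with $+$ marking the new state,
\begin{equation}\label{eq:ascent}
F^+-F=\tfrac12\|\bx^+-\bx\|^2
+\sum_{i\in S\cap\V}\big[h_i^+(x_i^+)+h_i^*(z_i)-\ip{z_i}{x_i^+}\big].
\end{equation}
Each bracket is nonnegative, and $z_i^+\in\partial h_i^+(x_i^+)$ for $i\in S\cap\V$.
\item The iterates $\bx^{n,w}$ are bounded, and $\sum_n\Lambda_n^2<\infty$.
\item There are $\by^n\in\dom\Phi$ such that $\|\by^n-\bx^n\|$ and
$\dist(\by^n,D)$ are $O(\Lambda_n)$, and
\begin{equation}\label{eq:tight}
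\Phi(\by^n)+\ip{\bv^n}{\by^n}-F^n\to0 .
\end{equation}
\end{enumerate}
\end{lem}

\subsection{Growth of the dual variables}

The number $d$ in \eqref{eq:d} bounds the dimension of the space in which $\bv$
can escape. Let $R$ be the linear span of the differences of feasible points, and
define the $d$-dimensional space
\[
W=\{\bv\in D^\perp:\ v_i\perp R\text{ for all }i,\text{ and }
v_i=0\text{ for all }i\in\V_3\cup\V_4\}.
\]

\begin{lem}\label{lem:W}
(Bounded directions) Under Assumption \ref{assu}, $\dist(\bv^{n,w},W)$ is
bounded, and so is $z_i^{n,w}$ for each $i\in\V_3\cup\V_4$.
\end{lem}

\begin{proof}
Let $x$ be feasible and $y\in\dom f_i$. Let $\by$ equal $y$ at vertex $i$ and $x$
elsewhere. By \eqref{eq:gap} and \eqref{eq:ascent},
\[
\ip{v_i^{n,w}}{y-x}=\ip{\bv^{n,w}}\by\ge F^0-\Phi(\by).
\]
If $i\in\V_3\cup\V_4$, then $y$ is arbitrary, so $v_i^{n,w}$ is bounded, and so is
$z_i^{n,w}$ by \eqref{eq:state}. For any $i$, we may take both $x$ and $y$
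feasible and exchange their roles. This shows that $\Pi_Rv_i^{n,w}$ is bounded.
Thus the linear maps whose common kernel in $D^\perp$ is $W$ are bounded along
the iterates.
\end{proof}

\begin{thm}\label{thm:growth}
(Convergence under faster dual growth) Suppose Assumption \ref{assu} holds. If
$d\le1$, or if $d\ge2$ and
\begin{equation}\label{eq:growth}
\|\bv^n\|=O\big(\sqrt n\,(\log n)^{\gamma_d}\big),
\end{equation}
then $F^n\to\Phi^*$ and $\bx^n\to\bx^*$. In place of \eqref{eq:growth}, it
suffices that for some $A>0$,
\begin{equation}\label{eq:growth2}
\max_{n\le16^k}\|\bv^n\|\le A\,4^kk^{\gamma_d}\quad\text{for almost all }k.
\end{equation}
\end{thm}

\begin{proof}
Clearly \eqref{eq:growth} implies \eqref{eq:growth2}. By
Lemma \ref{lem:basic}(1), it is enough to prove $F^n\to\Phi^*$. Suppose instead
that $\lim_nF^n=\Phi^*-2\delta$ with $\delta>0$.

Put $p_n=\Pi_W\bv^n$ and $g_n=-\Pi_W\by^n$. Since $W\subset D^\perp$, we have
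$\|g_n\|\le\dist(\by^n,D)$, so $\sum_n\|g_n\|^2<\infty$. The vectors $\bv^j-p_j$
lie in $D^\perp$ and are bounded by Lemma \ref{lem:W}. Hence
\begin{equation}\label{eq:reduce}
\ip{g_n}{p_j}=-\ip{\bv^j}{\by^n}+O(\Lambda_n),\quad\text{uniformly in }j.
\end{equation}
The sequence $\by^n$ is bounded and its cluster points lie in $D$. Lower
semicontinuity gives $\liminf_n\Phi(\by^n)\ge\Phi^*$. So for large $n$,
\[
\ip{g_n}{p_n}\overset{\eqref{eq:tight},\eqref{eq:reduce}}{=}
\Phi(\by^n)-F^n+o(1)\ge\delta .
\]
For $j>n$ we have $F^j\ge F^n$, and so, uniformly in $j$,
\[
\ip{g_n}{p_j}\overset{\eqref{eq:gap},\eqref{eq:reduce}}{\le}
\Phi(\by^n)-F^j+o(1)\le\ip{g_n}{p_n}+o(1).
\]
Thus \eqref{eq:bad} holds in $W$ for all large $n$, contradicting
Proposition \ref{prop:seq}.
\end{proof}

\subsection{The number of joint steps}

Call a step \emph{joint} if its block contains at least two vertices outside
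$\V_4$. Let $J(n)$ be the number of joint steps in the first $n$ cycles.

\begin{thm}\label{thm:budget}
(Convergence with more joint steps) Let $d\ge2$ and $\nu\in[0,1]$. Suppose
Assumption \ref{assu} holds, and that:
\begin{enumerate}
\item Only finitely many blocks contain two or more vertices of $\V_1\cup\V_2$.
\item If $\nu>0$, each $f_i$ with $i\in\V_3$ has a gradient that is
$\nu$-H\"older on bounded sets. (Nothing is required if $\nu=0$.)
\item $J(n)=O\big(n^{(1+\nu)/2}(\log n)^{\gamma_{d,\nu}}\big)$.
\end{enumerate}
Then $F^n\to\Phi^*$ and $\bx^n\to\bx^*$. For $\nu=1$, condition (3) always holds.
\end{thm}

\begin{proof}
The last statement follows from $J(n)\le\bar wn$. For the rest, we verify
\eqref{eq:growth2}. By \eqref{eq:state} and Lemma \ref{lem:W}, it is enough to
bound $z_i$ for $i\in\V_1\cup\V_2$.

Consider a step in which $i$ is the only constrained vertex of $S$. The sum
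$\sum_l(x_l+z_l)=\sum_l\bar x_l$ does not change, so
\begin{equation}\label{eq:transfer}
\|z_i^+-z_i\|\le\sqrt{|\V|}\,\|\bx^+-\bx\|+e,\qquad
e:=\sum_{l\in S\cap\V_3}\|z_l^+-z_l\|.
\end{equation}
Here $e=0$ unless the step is joint. Put $\kappa=1+1/\nu$, with $\kappa=\infty$
if $\nu=0$.

We claim that the numbers $e$ form a sequence in $\ell^\kappa$. They are bounded
by Lemma \ref{lem:W}, which settles the case $\nu=0$. Let $\nu>0$ and
$l\in S\cap\V_3$, so that $z_l^+=\nabla f_l(x_l^+)$. There is a constant $L$ such
that, for all $\|\zeta\|\le1$, the $l$-th bracket in \eqref{eq:ascent} is at least
\[
f_l(x_l^+)+\ip{z_l}\zeta-f_l(x_l^++\zeta)\ge\ip{z_l-z_l^+}\zeta-L\|\zeta\|^{1+\nu}.
\]
Enlarge $L$ so that $\|z_l-z_l^+\|\le2L$ at every step, and take $\zeta$ in the
direction of $z_l-z_l^+$ with length $(\|z_l-z_l^+\|/2L)^{1/\nu}$. The bracket is
then at least $\frac12(2L)^{-1/\nu}\|z_l-z_l^+\|^\kappa$. The brackets of all
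steps sum to at most $\Phi^*-F^0$, which proves the claim.

Let $E_j$ be the $\ell^\kappa$ norm of the numbers $e$ from the cycles in
$(16^{j-1},16^j]$. The exponent conjugate to $\kappa$ is $1+\nu$, and
$\gamma_{d,\nu}/(1+\nu)=\gamma_d+1/\kappa$. We sum \eqref{eq:transfer}, using the
Cauchy--Schwarz inequality on the first term and H\"older's inequality on the
second. For suitable constants $A_1$ and $A_2$, this gives
\[
\max_{n\le16^k}\|\bv^n\|
\le A_1\Big(4^k+\sum_{j=0}^kJ(16^j)^{\frac1{1+\nu}}E_j\Big)
\le A_2\,4^kk^{\gamma_d}\big(1+k^{1/\kappa}b_k\big),
\]
where $b_k=\sum_{j=0}^k4^{j-k}E_j$. The sequence $(b_k)$ is a convolution of an
$\ell^1$ sequence with an $\ell^\kappa$ sequence, so it lies in $\ell^\kappa$. If
$\kappa=\infty$, this gives \eqref{eq:growth2}. Otherwise, the number of
$k\in(K,2K]$ with $k^{1/\kappa}b_k>1$ is at most $2K\sum_{k>K}b_k^\kappa=o(K)$,
and \eqref{eq:growth2} again follows.
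\end{proof}

\section{\label{sec:example}Convergence to a wrong point}

We now show that the powers of the logarithm in Section \ref{sec:conv} cannot be
increased.

\begin{thm}\label{thm:example}
(Failure above the thresholds) Let $d\ge2$, $\nu\in[0,1)$ and $\eta>0$. There are
a problem in $\R^{d+1}$ on the path with edges $(1,3)$ and $(2,3)$, and a run of
Algorithm \ref{alg} with $\bar w=3$ satisfying Assumption \ref{assu}, such that:
\begin{enumerate}
\item $\V_2=\{1,2\}$, $\V_3=\{3\}$, and the feasible set is a nondegenerate
segment, so \eqref{eq:d} equals the given $d$. The function $f_3$ is Lipschitz if
$\nu=0$, and has a $\nu$-H\"older gradient if $\nu>0$. The dual optimum is attained.
\item The run starts from $\bv=\bz=0$. Each block involves only one vertex or two
adjacent vertices, and each step has a unique maximizer.
\item $\|\bv^n\|+\|\bz^n\|=O\big(\sqrt n(\log n)^{\gamma_d+\eta}\big)$ and
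$J(n)=O\big(n^{(1+\nu)/2}(\log n)^{\gamma_{d,\nu}+\eta}\big)$.
\item The minimizer is $x^*=0$, but $x_i^n\to(\frac18,0,\dots,0)$ for all $i$.
\end{enumerate}
\end{thm}

On a tree the individual edge multipliers are linear functions of $\bv$, so they
obey the bound in (3) as well.

The run alternates between two phases. In the first there are no joint steps.
The vertices disagree by about $4^{-k}$, so they can spend nearly $16^k$ cycles
while gaining little dual value. In the second, vertex 3 takes joint steps with
its two neighbors in turn. Its own multiplier stays bounded, but it passes a
small increment from one neighbor to the other in each cycle. This moves the dual
iterate, almost along a level set, to a place where the disagreement is four
times smaller.

\subsection{The two sets}

The following configuration is the counterpart of Lemma \ref{lem:count}.

\begin{lem}\label{lem:chain}
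(A chain of exposed edges) Let $d\ge2$ and $\mu>2/d$. There are
$y_k,q_k\in\R^d$, $k\ge1$, such that:
\begin{enumerate}
\item[(a)] $0.9\le4^{j+k}\ip{y_j}{y_k}\le1.1$ for all $j$ and $k$. In particular,
$\|y_k\|\le1.05\cdot4^{-k}$.
\item[(b)] $\ip{q_k}{y_k}=\ip{q_k}{y_{k+1}}=1$.
\item[(c)] $\ip{q_k}{y_j}\le-4^{k-j}$ for $j<k$, and $\ip{q_k}{y_j}\le\frac78$ for
$j\ge k+2$.
\item[(d)] $\|q_k\|=o(4^kk^\mu)$.
\end{enumerate}
\end{lem}

\begin{proof}
Choose $\lambda>\frac12$ with $2\lambda/(1+(d-2)\lambda)<\mu$. This is possible
because the left side equals $2/d$ at $\lambda=\frac12$. For $l\ge1$, put
\[
\delta_l=1/\lceil l^\lambda\rceil,\qquad
\Gamma_l=\{0,\delta_l,2\delta_l,\dots,1\}^{d-2},\qquad
\omega_l=\sum_{i<l}\delta_i^2 .
\]
The $\omega_l$ are bounded. If $d=2$, each $\Gamma_l$ is a single point.

Starting at any corner, the grid $\Gamma_l$ can be traversed by a snake path that
visits each point once, takes steps of length $\delta_l$, and ends at a corner.
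Traverse $\Gamma_1,\Gamma_2,\dots$ in turn, starting each path at the corner where
the previous one ended. Let $\zeta_k$ be the $k$-th entry of the resulting list,
and let $l_k$ be the index of its grid. Define
\[
u_k=\big(1,\ \epsilon_0\zeta_k,\ \epsilon_0(\omega_{l_k}-\|\zeta_k\|^2)\big),
\qquad y_k=4^{-k}u_k,
\]
where $\epsilon_0>0$ is small enough for (a) to hold.

Fix $k$, and write $l=l_k$ and $\delta=\delta_l$. Given $\zeta\in[0,1]^{d-2}$ and
$b\in[0,1]$, the vector
$\hat q=\delta^{-2}(b\delta^2-\omega_l-\|\zeta\|^2,\ 2\zeta/\epsilon_0,\ 1/\epsilon_0)$
has norm $O(\delta^{-2})$ and satisfies
\[
\ip{\hat q}{u_j}=b+\delta^{-2}\big(\omega_{l_j}-\omega_l-\|\zeta_j-\zeta\|^2\big).
\]
Note that $\omega_{l_j}-\omega_l\le-\delta^2$ if $l_j<l$, and that
$\omega_{l_j}-\omega_l\le(l_j-l)\delta^2$ if $l_j\ge l$.

\textbf{Case 1: $l_{k+1}=l$.} Take $\zeta=(\zeta_k+2\zeta_{k+1})/3$ and
$b=\frac59$. Then $\ip{\hat q}{u_k}=\frac19$ and $\ip{\hat q}{u_{k+1}}=\frac49$.
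All other points of $\Gamma_l$ are at distance at least $\delta$ from $\zeta$, so
$\ip{\hat q}{u_j}\le-\frac49$ for $j<k$. For $i\ge2$, we have
$\ip{\hat q}{u_{k+i}}\le\frac59+(i-1)\le\frac78\cdot4^i\cdot\frac19$.

\textbf{Case 2: $l_{k+1}=l+1$.} Take $\zeta=\zeta_k=\zeta_{k+1}$ and $b=\frac13$.
Then $\ip{\hat q}{u_k}=\frac13$, $\ip{\hat q}{u_{k+1}}=\frac43$, and
$\ip{\hat q}{u_j}\le-\frac23$ for $j<k$. For $i\ge2$, we have
$\ip{\hat q}{u_{k+i}}\le\frac13+i\le\frac78\cdot4^i\cdot\frac13$.

In both cases, $q_k=4^k\hat q/\ip{\hat q}{u_k}$ satisfies (b) and (c), and
$\|q_k\|=O(4^kl^{2\lambda})$. Since $k>\sum_{i<l}|\Gamma_i|$, we have
$l^{1+(d-2)\lambda}=O(k)$. This gives (d).
\end{proof}

Fix $\mu>2/d$ and $\theta>1$, take $y_k$ and $q_k$ from Lemma \ref{lem:chain}, and put
\[
T_k=\lceil16^kk^{-\theta}\rceil,\qquad t_k=16^{-k}T_k,\qquad
U_k=\big\lceil(4^kk^\mu)^{1+\nu}k^{\theta\nu}\big\rceil .
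\]
Since $\theta>1$ and $\nu<1$, we can choose $k_0\ge3$ so large that for all $k\ge k_0$,
\begin{equation}\label{eq:k0}
2^{4-k}\le t_k\le\tfrac1{400},\qquad t_{k+1}\le2t_k,\qquad
7\le U_k\le T_k,\qquad 25\sum_{j\ge k_0}t_j\le1 .
\end{equation}
One more lower bound on $k_0$ is imposed in Lemma \ref{lem:orbit}.

Write points of $\R^{d+1}$ as $(s,y)\in\R\times\R^d$. Define
\begin{gather*}
s_k=\tfrac18+2^{-k},\qquad X_k=(s_k,y_k),\\
C_1=\overline{\conv}\big(\{0\}\cup\{X_k:k\ge k_0\}\big),\qquad C_2=\R\times\{0\},
\end{gather*}
and let $f_1=\delta_{C_1}$ and $f_2=\delta_{C_2}$. For $k\ge k_0$ and $I=\{k\}$ or
$I=\{k,k+1\}$, let $Q_I$ be the convex set of all $p\in\R^d$ with
\[
\ip p{y_i}\ge\tfrac12\quad\text{and}\quad\ip p{y_i-y_j}\ge2^{1-k}
\qquad\text{for all }i\in I\text{ and }j\notin I .
\]
The next lemma is a direct calculation, given in the appendix.

\begin{lem}\label{lem:proj}
(Projection onto $C_1$) If $p\in Q_I$ and $\sigma\in[0,\frac14]$, then
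$\Pi_{C_1}(-\sigma,p/2)\in\conv\{X_i:i\in I\}$.
\end{lem}

\subsection{The trajectory}

We define the trajectory first, and fit $f_3$ to it afterwards. Consider two maps
on triples $(\sigma_2,\sigma_3,p)\in[0,\frac14]^2\times\R^d$. The first computes
$(s,y)=\Pi_{C_1}\big(-\frac{\sigma_2+\sigma_3}2,\frac p2\big)$ and sets
\begin{equation}\label{eq:O}
\sigma_2^+=\tfrac12(\sigma_2+s),\qquad\sigma_3^+=\tfrac12(\sigma_2^++\sigma_3),
\qquad p^+=p-y .
\end{equation}
The second depends on an index $j$ and a vector $\xi_j$, and sets
\begin{equation}\label{eq:J}
\sigma_2^+=\sigma_3^+=\tfrac13(\sigma_2+2s_j),\qquad p^+=p+\xi_j-y_j .
\end{equation}
Both maps keep $\sigma_2$ and $\sigma_3$ in $[0,\frac14]$.

Let $a_{k_0}=2$ and $a_{k+1}=a_k-25t_k$, so that $a_k\in[1,2]$, and put
\[
p_k=a_kq_k+T_ky_k .
\]
Start from $(0,0,p_{k_0})$. For $k\ge k_0$, \emph{stage} $k$ begins with $p=p_k$
and has two phases.
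\begin{enumerate}
\item Apply \eqref{eq:O} exactly $16T_k$ times. Let $p_k'$ be the resulting value of $p$.
\item Put $\xi_{k+1}=y_{k+1}+(p_{k+1}-p_k')/U_k$, and apply \eqref{eq:J} with
$j=k+1$ exactly $U_k$ times. This moves $p$ from $p_k'$ to $p_{k+1}$ in equal
increments.
\end{enumerate}
Define $\beta_j=-\frac12\ip{\xi_j}{y_j}$ for $j>k_0$.

\begin{lem}\label{lem:orbit}
(Properties of the stages) If $k_0$ is large enough, then:
\begin{enumerate}
\item In the first phase of stage $k$, every projection $(s,y)$ lies in $[X_k,X_{k+1}]$.
\item In the second phase, $p+\xi_{k+1}\in Q_{\{k+1\}}$ before each use of \eqref{eq:J}.
\item $\beta_j>0$, $\|\xi_j\|\le\frac1{20}$ and $\xi_j\to0$. If $\nu>0$, then
$\|\xi_j\|^{1+1/\nu}\le\beta_j$.
\item $\|p\|=O(4^kk^\mu)$ throughout stage $k$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $B_k$ be the closed ball with center $a_kq_k$ and radius $18T_k4^{-k}$. For
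$p\in B_k$ and all $j$,
\begin{equation}\label{eq:ball}
|\ip p{y_j}-a_k\ip{q_k}{y_j}|\le19t_k4^{k-j}\le0.05\cdot4^{k-j}.
\end{equation}
By Lemma \ref{lem:chain}, $\ip p{y_j}$ is then at least $a_k-0.05$ for
$j\in\{k,k+1\}$, at most $0$ for $j<k$, and at most $a_k-0.12$ for $j\ge k+2$.
Hence $B_k\subset Q_{\{k,k+1\}}$. Write $\Delta(p)=\ip p{y_k-y_{k+1}}$. A point
$p\in B_k$ therefore lies in $Q_{\{k\}}$ if $\Delta(p)\ge2^{1-k}$, and in
$Q_{\{k+1\}}$ if $\Delta(p)\le-2^{1-k}$. Lemma \ref{lem:chain} also gives
\begin{equation}\label{eq:Delta}
\Delta(q_k)=0,\qquad\tfrac18\le16^k\Delta(y)\le1\quad\text{for all }y\in[y_k,y_{k+1}].
\end{equation}

\textbf{Proof of (1):} Since $T_k\ge7$, adding to or subtracting from $a_kq_k$ at
most $17T_k+1$ vectors of $[y_k,y_{k+1}]$ produces a point of $B_k$. By induction
and Lemma \ref{lem:proj}, $p$ stays in $B_k$ during the first phase, and (1)
holds. We also get $p_k+y_k\in B_k$ and $p_k'+y_{k+1}\in B_k$.

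\textbf{Proof of (2):} By \eqref{eq:Delta} and \eqref{eq:k0},
\[
\Delta(p_k+y_k)\ge t_k/8\ge2^{1-k},\qquad
\Delta(p_k'+y_{k+1})\le t_k-2t_k+16^{-k}\le-2^{1-k}.
\]
So $p_k+y_k\in Q_{\{k\}}$ and $p_k'+y_{k+1}\in Q_{\{k+1\}}$ for every $k\ge k_0$.
In the second phase, $p+\xi_{k+1}=p^++y_{k+1}$ lies on the segment from
$p_k'+y_{k+1}$ to $p_{k+1}+y_{k+1}$. Both endpoints are in the convex set $Q_{\{k+1\}}$.

\textbf{Proof of (3) and (4):} Using \eqref{eq:k0} and \eqref{eq:ball},
\begin{align*}
U_k\ip{\xi_{k+1}}{y_{k+1}}
&=U_k\|y_{k+1}\|^2+\ip{p_{k+1}}{y_{k+1}}-\ip{p_k'}{y_{k+1}}\\
&\le t_k+(a_{k+1}+2.2t_k)-(a_k-19t_k)\le-2t_k .
\end{align*}
Thus $\beta_{k+1}\ge t_k/U_k\ge k^{-\theta}/U_k$.

Points of $B_k$ have norm at most $2\|q_k\|+18\cdot4^k=o(4^kk^\mu)$, and this
bound does not depend on $k_0$. This proves (4). Since $U_k\|y_{k+1}\|\le4^k$, it
also shows that $U_k\|\xi_{k+1}\|=o(4^kk^\mu)$. Take $k_0$ so large that
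$U_k\|\xi_{k+1}\|\le\frac1{20}4^kk^\mu$ for all $k\ge k_0$. As $U_k\ge4^kk^\mu$,
we get $\|\xi_j\|\le\frac1{20}$ and $\xi_j\to0$. Finally, if $\nu>0$, the
definition of $U_k$ gives
\[
\|\xi_{k+1}\|^{1+1/\nu}\le\frac1{U_k}\bigg(\frac{(4^kk^\mu)^{1+\nu}}{U_k}\bigg)^{1/\nu}
\le\frac{k^{-\theta}}{U_k}\le\beta_{k+1}.\qedhere
\]
\end{proof}

\subsection{The third function}

We use the following case of a theorem of Azagra, Le Gruyer and Mudarra.

\begin{thm}\label{thm:ALM}
(Convex extension \cite[Theorem 4.11]{ALM18}) Let $Z$ be a subset of a Hilbert
space, let $\nu\in(0,1]$, and let $\phi$ and $G$ be a real-valued and a
vector-valued function on $Z$. Suppose that for some $c>0$ and all $X,X'\in Z$,
\[
\phi(X')-\phi(X)-\ip{G(X)}{X'-X}\ge c\,\|G(X')-G(X)\|^{1+1/\nu}.
\]
Then $\phi$ extends to a differentiable convex function on the whole space whose
gradient is $\nu$-H\"older and equals $G$ on $Z$.
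\end{thm}

\begin{lem}\label{lem:f3}
(Interpolation) There is a convex $f_3:\R^{d+1}\to\R$, Lipschitz if $\nu=0$ and
with $\nu$-H\"older gradient if $\nu>0$, such that the following gradients exist
and are given by
\[
\nabla f_3(s,0)=(s,0)\ \text{ for }s\in[0,\tfrac14],\qquad
\nabla f_3(X_j)=(s_j,-\xi_j)\ \text{ for }j>k_0 .
\]
\end{lem}

\begin{proof}
Let $Z=([0,\frac14]\times\{0\})\cup\{X_j:j>k_0\}$. Attach to $X=(s,y)\in Z$ the
pair $(\xi,\beta)=(\xi_j,\beta_j)$ if $X=X_j$, and $(\xi,\beta)=(0,0)$ otherwise.
In either case $\ip\xi y=-2\beta$. Put $\phi(X)=\frac12s^2+\beta$ and
$G(X)=(s,-\xi)$. For distinct $X,X'\in Z$,
\begin{align}
\phi(X')-\phi(X)-\ip{G(X)}{X'-X}&=\tfrac12(s-s')^2+\beta+\beta'+\ip\xi{y'}\notag\\
&\ge\tfrac14(s-s')^2+\beta+\beta'>0.\label{eq:jet}
\end{align}
Indeed, $\ip\xi{y'}=0$ unless $X=X_j$ and $X'=X_k$ with $j\ne k$, and in that case
$|\ip{\xi_j}{y_k}|\le4^{-k}/16\le\frac14(s_j-s_k)^2$.

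If $\nu>0$, put $\kappa=1+1/\nu>2$. Lemma \ref{lem:orbit}(3) gives
\[
\|G(X')-G(X)\|^\kappa\le3^\kappa\big((s-s')^2+\beta+\beta'\big),
\]
so Theorem \ref{thm:ALM} applies.

If $\nu=0$, let $f_3(x)=\max_{X\in Z}[\phi(X)+\ip{G(X)}{x-X}]$. The set $Z$ is
compact, and $\phi$ and $G$ are continuous on it because $\xi_j\to0$ and
$\beta_j\to0$. So $f_3$ is convex and Lipschitz. At $x\in Z$, \eqref{eq:jet} shows
that $X=x$ is the only maximizer. By Danskin's theorem, $f_3$ is differentiable
there with gradient $G(x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:example}]
Take $\bar x_1=(0,p_{k_0})$ and $\bar x_2=\bar x_3=0$. The feasible set
$C_1\cap C_2$ is a segment containing $0$ and $(\frac18,0)$. On it, the objective
is $f_3(s,0)+\frac32s^2$ plus a constant. Since $\nabla f_3(0)=0$, the minimizer
is $x^*=0$. The state with $\bx=0$, $z_1=z_3=0$ and $z_2=\bar x_1$ has $F=\Phi^*$
by \eqref{eq:gap}. This proves (1). The zero initial state has finite dual value
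because each $f_i$ is bounded below.

For $i=1,2$, let $\Eb_i$ consist of all coordinates of the edge $(i,3)$. We use
two kinds of cycles:
\begin{alignat*}{4}
&\text{ordinary:}\quad&&\{1\}\cup\Eb_1,\quad&&\{2\}\cup\Eb_2,\quad&&\{3\};\\
&\text{joint:}\quad&&\{1,3\}\cup\Eb_1,\quad&&\{2,3\}\cup\Eb_2,\quad&&\{3\}.
\end{alignat*}
Stage $k$ consists of $16T_k$ ordinary cycles followed by $U_k$ joint cycles.

A step whose block $S$ contains $\Eb_i$ preserves $x_i+z_i+x_3+z_3$. It leaves
the remaining vertex unchanged, as well as $z_l$ for $l\notin S$. Subject to
this, a state is a maximizer if and only if $x_i=x_3$ and
$z_l\in\partial f_l(x_l)$ for $l\in S\cap\V$.

We claim that at the start of each cycle,
\begin{equation}\label{eq:inv}
x_1+z_1=(-\sigma_2-2\sigma_3,\,p),\quad x_2=(\sigma_2,0),\quad
z_2\in C_2^\perp,\quad x_3=z_3=(\sigma_3,0),
\end{equation}
where $(\sigma_2,\sigma_3,p)$ follows the trajectory defined above. This holds
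initially.

\textbf{Case 1: An ordinary cycle.} The first step gives $x_1=x_3=(s,y)$, the
projection of $\frac12(-\sigma_2-\sigma_3,p)$ onto $C_1$, and
\[
x_1+z_1=(-\sigma_2-\sigma_3-s,\,p-y).
\]
With the notation of \eqref{eq:O}, the second step gives $x_2=x_3=(\sigma_2^+,0)$
and adds $(0,y)$ to $z_2$. By Lemma \ref{lem:f3}, the third gives
$x_3=z_3=(\sigma_3^+,0)$. Since $\sigma_2^++2\sigma_3^+=\sigma_2+\sigma_3+s$, the
new state has the form \eqref{eq:inv}.

\textbf{Case 2: A joint cycle of stage $k$.} Put $j=k+1$. In the first step the
preserved sum is $(-\sigma_2,p)$. The choice
\[
x_1=x_3=X_j,\qquad z_3=(s_j,-\xi_j),\qquad
z_1=2\Big[\Big(-\frac{\sigma_2+s_j}2,\frac{p+\xi_j}2\Big)-X_j\Big]
\]
has this sum. Here $z_3=\nabla f_3(X_j)$, and $z_1$ is normal to $C_1$ at $X_j$ by
Lemmas \ref{lem:proj} and \ref{lem:orbit}(2). So this is a maximizer, and
\[
x_1+z_1=(-\sigma_2-2s_j,\,p+\xi_j-y_j).
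\]
In the second step the preserved sum has first coordinate $\sigma_2+2s_j$. With
the notation of \eqref{eq:J}, a maximizer is $x_2=x_3=z_3=(\sigma_2^+,0)$, with
$z_2\in C_2^\perp$ absorbing the other coordinates. The third step changes
nothing. The new state again has the form \eqref{eq:inv}.

In every step the new $\bx$ is unique, because $-\frac12\|\bx\|^2$ is strictly
concave. If $3\in S$, then $z_3$ is determined because $f_3$ is differentiable at
the new $x_3$. The preserved sum determines the other multiplier. This proves the
claim and (2).

By Lemma \ref{lem:orbit}(1), $x_1\in[X_k,X_{k+1}]$ after each cycle of stage $k$,
so $x_1^n\to(\frac18,0)$. The averaging formulas \eqref{eq:O} and \eqref{eq:J}
then give $\sigma_2\to\frac18$ and $\sigma_3\to\frac18$. This proves (4).

Finally, if cycle $n$ belongs to stage $k>k_0$, then $n\ge T_{k-1}$. Hence
$k=O(\log n)$ and $4^k=O(\sqrt n\,k^{\theta/2})$. By \eqref{eq:inv} and the
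identity $\sum_i(x_i+z_i)=\bar x_1$, we have $\|\bv^n\|+\|\bz^n\|=O(1+\|p\|)$.
Therefore
\begin{align*}
\|\bv^n\|+\|\bz^n\|&=O(4^kk^\mu)=O\big(\sqrt n\,(\log n)^{\mu+\theta/2}\big),\\
J(n)\le2\sum_{j=k_0}^kU_j&=O(U_k)
=O\big(n^{(1+\nu)/2}(\log n)^{(1+\nu)(\mu+\theta/2)+\theta\nu}\big).
\end{align*}
As $\mu\downarrow2/d$ and $\theta\downarrow1$, the two powers of the logarithm
tend to $\gamma_d$ and $\gamma_{d,\nu}$. Choosing $\mu$ and $\theta$ close enough
to these limits proves (3).
\end{proof}

\begin{rem}
(The joint steps cause the failure) In this run $J(n)=o(n)$. If every joint cycle
is replaced by an ordinary one, the algorithm converges to $x^*$ by
Theorem \ref{thm:budget}. So enlarging a vanishing fraction of the blocks, by a
vertex whose function is finite everywhere, is enough to change the limit.
\end{rem}

\subsection{Exact thresholds}

\begin{cor}\label{cor:exact}
(Exact thresholds) Fix $\nu\in[0,1)$ and $\gamma\ge0$. Consider the following
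hypotheses on a run satisfying Assumption \ref{assu}.
\begin{itemize}
\item[(G)] $\|\bv^n\|=O(\sqrt n(\log n)^\gamma)$.
\item[(J)] Conditions (1) and (2) of Theorem \ref{thm:budget} hold, and
$J(n)=O(n^{(1+\nu)/2}(\log n)^\gamma)$.
\end{itemize}
\begin{enumerate}
\item Fix $m\ge3$, and consider all problems in $\R^m$, on all connected graphs,
with closed domains and $N\le2$. Then (G) guarantees $\bx^n\to\bx^*$ if and only
if $\gamma\le\gamma_{m-1}$, and (J) does so if and only if $\gamma\le\gamma_{m-1,\nu}$.
\item Over all problems in all dimensions, (G) guarantees $\bx^n\to\bx^*$ if and
only if $\gamma\le\frac12$, and (J) does so if and only if
$\gamma\le\frac{1+3\nu}2$.
\end{enumerate}
\end{cor}

\begin{proof}
In (1), if $r\ge1$, then $d\le m-1$, and Theorems \ref{thm:growth} and
\ref{thm:budget} give sufficiency. If $r=0$, then $x^*$ is the only feasible
point. By Lemma \ref{lem:basic}(4), every cluster point of the bounded sequence
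$\bx^n$ lies in $D$ and in the closed set $\dom\Phi$, so it equals $\bx^*$.
Necessity is Theorem \ref{thm:example} with $d=m-1$. Part (2) follows from the
same three theorems, since $\gamma_d\downarrow\frac12$ and
$\gamma_{d,\nu}\downarrow\frac{1+3\nu}2$ as $d\to\infty$.
\end{proof}

\section{Conclusion}

The power $\sqrt n$ in \cite[Theorem 3.19 and Proposition 3.20]{Pan18b} cannot be
increased in general, but it can be multiplied by $(\log n)^{1/2+2/d}$. For each
$d\ge2$, no higher power of the logarithm is allowed. H\"older smoothness of the
functions in $\V_3$ raises the permitted number of joint steps by a power of $n$,
and under (B1) a Lipschitz gradient removes the restriction. Our examples have
two constrained vertices. For fixed $m\ge3$ and $N\ge3$, the critical power in (G)
is at least $\gamma_{(N-1)m}$, and we leave its exact value open.

\appendix

\section{Further proofs}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
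\textbf{Proof of (1):} Expand the squares and use $\bar\bx-\bv=\bx+\bz$. The
brackets are nonnegative by $f_i\ge h_i$ and the Fenchel--Young inequality. For
the last assertion, take $\by=\bx^*$ and note that $\ip\bv{\bx^*}=0$.

\textbf{Proof of (2):} In a step of type (a), the optimality conditions give
$\ip{\bx^+}{\bv^+-\bv}=0$ and $z_i^+\in\partial h_i^+(x_i^+)$ for $i\in S\cap\V$,
where $h_i^+=h_i$. In a step of type (b), the same relations hold by
construction. Moreover $h_i^+\le\max\{h_i,\tilde f_i\}\le f_i$ there, because
$z_i^+$ is a subgradient of the maximum at $x_i^+$. In both cases,
\[
\tfrac12\|\bx\|^2-\tfrac12\|\bx^+\|^2
=\tfrac12\|\bx^+-\bx\|^2+\sum_{i\in S\cap\V}\ip{x_i^+}{z_i^+-z_i}.
\]
Substituting $(h_i^+)^*(z_i^+)=\ip{z_i^+}{x_i^+}-h_i^+(x_i^+)$ gives
\eqref{eq:ascent}. The brackets are nonnegative since $h_i^+(x_i^+)\ge h_i(x_i^+)$.

\textbf{Proof of (3):} By (1) and (2), $\frac12\|\bx^{n,w}-\bx^*\|^2\le\Phi^*-F^0$
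and $\sum_n\Lambda_n^2\le2\bar w(\Phi^*-F^0)$.

\textbf{Proof of (4):} For $i\notin\V_4$, let $y_i^n$ be the value of $x_i$ just
after the last step of cycle $n$ whose block contains $i$. Then
$z_i^n\in\partial f_i(y_i^n)$, so the $i$-th bracket in \eqref{eq:gap} is zero.
For $i\in\V_4$, let $y_i^n$ be the point $x_i^+$ of the last step of type (b) in
cycle $n$ that contains $i$. The $i$-th bracket then equals
\[
f_i(x_i^+)-h_i^+(x_i^+)\le f_i(x_i^+)-\tilde f_i(x_i^+)\le2L\Lambda_n,
\]
where $L$ is a Lipschitz constant of $f_i$ on an open ball containing all the
$x_i^{n,w}$. In both cases $\|y_i^n-x_i^n\|\le\Lambda_n$, so \eqref{eq:tight}
follows from \eqref{eq:gap}.

After a step whose block contains $\alpha\in\Eb$, we have $\bx\in H_\alpha$. So
$\bx^n$ is within $\Lambda_n$ of every hyperplane used in cycle $n$. For each
coordinate, the corresponding edges form a connected graph on $\V$. Summing along
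paths gives $\dist(\bx^n,D)=O(\Lambda_n)$, and the same bound follows for $\by^n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:proj}]
Let $x=(s,y)$ be the projection of $(-\sigma,p/2)$ onto $\conv\{X_i:i\in I\}$, and
let $u=(-\sigma,p/2)-x$. Then $\ip u{X_i-x}\le0$ for $i\in I$. We have
$0\le\sigma+s\le\frac12$ and $\|y\|^2\le2^{-k-1}$. For every $j$, we also have
$s-s_j\le2^{-k}$ and $\ip y{y_j}\ge0$. So for $j\notin I$,
\begin{align*}
\ip u{X_j-x}&=\tfrac12\ip p{y_j-y}+(\sigma+s)(s-s_j)-\ip y{y_j}+\|y\|^2\\
&\le-2^{-k}+2^{-k-1}+2^{-k-1}=0 .
\end{align*}
Similarly,
\[
\ip u{0-x}=-\tfrac12\ip py+(\sigma+s)s+\|y\|^2\le-\tfrac14+\tfrac18+\tfrac18=0 .
\]
Hence $u$ is normal to $C_1$ at $x$, and $x=\Pi_{C_1}(-\sigma,p/2)$.
\end{proof}

\end{document}
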